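\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\begin{document}

\title{Almost Sure Rates in Nonparametric Functional Regression: Reduction to Independent Scalar Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study nearest neighbor, Nadaraya-Watson and other local averaging estimates of a regression function from a semi-metric space into a separable Hilbert space. For arbitrary predictors and weights, a sequence is shown to be an almost sure rate of the variance term for all weakly dependent functional noises with finite Orlicz norm if and only if it is one for all i.i.d.\ symmetric real noises with finite Orlicz norm. The dependence condition is weaker than $\psi$-$m$-approximability, and for $L^p$ norms it cannot be relaxed. When $p>2$ and the weights decrease with distance, all such rates are characterized by two conditions on the weights. Explicit rates follow, among them an iterated logarithm rate under two moments.
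\end{abstract}

\section{Introduction}
Local averaging is a standard way of regressing on a curve without a parametric model \cite{fv}, and it applies equally well when the response is a curve. Almost complete rates for kernel estimates with Banach-valued responses are given in \cite{f11} for independent samples and in \cite{f12} for $\beta$-mixing samples. Lian \cite{lian} treated kernel and nearest neighbor (k-NN) estimates together, conditionally on the predictors, under an Orlicz norm version of the $m$-approximability of \cite{hk}. His Theorem 1 requires four series to converge, and its variance term is at least a block length times the rate for independent data. Under exponential tails and exponentially decaying dependence, it gives $(\log n)^3/\sqrt k$ for the k-NN estimate. Under polynomially decaying dependence, his Corollary 2 loses a power of $n$. More recently, \cite{bouka} gave bounds in probability for scalar responses with sub-Gaussian spatial errors.

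Sharper tools for dependent sums are now available. They include Nagaev inequalities for partial sums \cite{lxw} and for real sums with a given weight vector (\cite{ww}, \cite[Lemma 8.2]{be}), laws of the iterated logarithm in Banach spaces \cite{cuny}, and strong approximations \cite{blw,kmt}. These concern one weight vector at a time, or sums taken in the order of time. A local average selects observations by their distance to a point, and the selection changes with $n$. Its almost sure rate depends on how successive weight vectors overlap, which a union bound over $n$ ignores.

In this paper we compare the whole sequence of weighted sums with its counterpart for independent real noise. Theorem \ref{thm:main} shows that the two problems have exactly the same rates. Theorem \ref{thm:char} characterizes these rates for $L^p$ noise, $p>2$. Theorem \ref{thm:rate} gives an explicit rate for $p\ge2$, and Theorem \ref{thm:sharp} shows that our dependence condition is the weakest possible of its kind. We use the dyadic $m$-dependent approximation familiar from \cite{lxw}, and the idea of averaging over independent subfamilies, due to Hoeffding \cite{hoeff} and Janson \cite{janson}. Here the subfamily is drawn at random and its sparsity is absorbed into the Orlicz norm, which produces the sharp condition. The passage to functional noise rests on the theorem of Bednorz and Lata{\l}a \cite{bl}. The letters $C$ and $c$ stand for positive constants that may change between occurrences.

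\section{Almost sure convergence of nonparametric estimates}
\subsection{Orlicz norms and a weaker form of approximability}
Let $\psi$ be convex and strictly increasing on $[0,\infty)$, with $\psi(0)=0$, and put
\[\|X\|_\psi=\inf\{C>0:E\psi(\|X\|/C)\le1\}.\]
We assume throughout that $\psi(u)/u^2$ is nondecreasing on some interval $[u_0,\infty)$. This covers $u^p$ for $p\ge2$ and $\psi_q(u)=\exp(u^q)-1$ for $q\ge1$. It also holds whenever $\psi(\sqrt u)$ is convex, a property used in the proof in \cite{lian}. We will need the norms associated with the functions $\psi/m$.

\begin{lem}\label{lem:psi} Let $m\ge1$ be an integer.
\begin{enumerate}
\item[(i)] $\|X\|_{\psi/m}$ is nonincreasing in $m$. It equals $m^{-1/p}\|X\|_p$ if $\psi(u)=u^p$.
\item[(ii)] If $\eta$ is Bernoulli$(1/m)$ and independent of $X$, then $\|\eta X\|_\psi=\|X\|_{\psi/m}$.
\item[(iii)] $\|E(X|\mathcal G)\|_{\psi/m}\le\|X\|_{\psi/m}$ for every $\sigma$-algebra $\mathcal G$.
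\end{enumerate}
\end{lem}
\textit{Proof.} Parts (i) and (ii) follow from the definition, and (iii) from Jensen's inequality. $\Box$

\begin{defi}
Let $\epsilon_i=h(Z_i,Z_{i-1},\ldots)$, where $(Z_i)_{i\in\mathbb Z}$ is i.i.d.\ and $h$ is measurable. Obtain $\epsilon_i^{(m)}$ by replacing $Z_{i-m},Z_{i-m-1},\ldots$ with independent copies, and set
\[\Gamma_\psi(\epsilon)=\|\epsilon_0\|_\psi+\sum_{m=1}^\infty\|\epsilon_0-\epsilon_0^{(m)}\|_{\psi/m}.\]
\end{defi}

The $\psi$-$m$-approximability of \cite{lian} is the finiteness of the same expression with $\psi$ in place of $\psi/m$, so it implies $\Gamma_\psi(\epsilon)<\infty$. For $\psi(u)=u^p$ our condition on the dependence is
\begin{equation}\label{eq:dep}
\sum_{m=1}^\infty m^{-1/p}\|\epsilon_0-\epsilon_0^{(m)}\|_p<\infty.
\end{equation}
Thus a decay $m^{-\lambda}$ is allowed for $\lambda>1-1/p$, instead of $\lambda>1$. For $p=2$, conditions of this type are known from the theory of partial sums \cite{cuny}.

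\subsection{Nonparametric estimates and their rates}
Let $Y_i=r(X_i)+\epsilon_i$, where $X_i$ lies in a semi-metric space $(\mathcal F,d)$ and $Y_i$ in a separable Hilbert space $\mathcal H\neq\{0\}$. \textit{As in \cite{lian}, we condition on the predictors in this subsection.} They may form any sequence. At a fixed point $x$, the estimate and its variance term are
\[\hat r(x)=\sum_{i=1}^nW_{ni}Y_i,\qquad S_n=\sum_{i=1}^nW_{ni}\epsilon_i,\]
where $W_n=(W_{n1},\ldots,W_{nn})$ is a probability vector determined by the predictors. We set $W_{ni}=0$ for $i>n$. Order the indices by $d(X_i,x)$, with ties going to the smaller index, and denote this order by $\prec$. Let $v_{ni}$ be the weight of the $i$th of $1,\ldots,n$ in this order.

\textit{Example 1. Simple k-NN estimate.} Here $v_{ni}=I\{i\le k\}/k$.

\textit{Example 2. Kernel estimates.} Here $W_{ni}$ is proportional to $K(d(X_i,x)/H)$, with $K\ge0$ nonincreasing. The bandwidth $H$ is either prescribed (Nadaraya-Watson) or a nearest neighbor distance.

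\textit{Assumption 1: $\|r(x')\|\le B$ and $\|r(x')-r(x)\|\le Md(x',x)^\alpha$ for all $x'\in\mathcal F$.}

\textit{Assumption 2: $v_{n1}\ge\cdots\ge v_{nn}$.}

\textit{Assumption 3: The noise has the form in Definition 1, with $E\epsilon_0=0$ and $\Gamma_\psi(\epsilon)<\infty$.}

For any choice of $k=k_n\le n$, let $H$ be the distance from $x$ to its $k$th nearest neighbor and $b_n=\sum_{i>k}v_{ni}$. Put $c_{n2}=\|W_n\|_2$. We call a positive sequence $(a_n)$ \textit{admissible} if $\|S_n\|=O(a_n)$ almost surely for every noise satisfying Assumption 3. Our main result identifies the admissible sequences.

\begin{thm}\label{thm:main}
For any weights, $(a_n)$ is admissible if and only if
\begin{enumerate}
\item[(I)] $\sum_iW_{ni}\xi_i=O(a_n)$ almost surely for every i.i.d.\ symmetric real sequence $(\xi_i)$ with $\|\xi_1\|_\psi<\infty$.
\end{enumerate}
In that case there is a constant $C_0$, depending only on $\psi$, the weights and $(a_n)$, such that under Assumption 3
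\[E\sup_n\frac{\|S_n\|}{a_n}\le C_0\Gamma_\psi(\epsilon).\]
If Assumption 1 also holds, then $\|\hat r(x)-r(x)\|=O(b_n+H^\alpha+a_n)$ almost surely.
\end{thm}

\begin{rmk}
The variance bounds of \cite[Theorem 1]{lian} apply in particular to i.i.d.\ noise, so they satisfy (I). Theorem \ref{thm:main} therefore recovers them and extends their independent-data form to dependent noise. The block length, the two series involving the decay rate $\gamma_m$, and the additional term $(\gamma_1v_{n1})^{1/2}$ of that theorem all disappear.
\end{rmk}

For moment conditions, (I) can be decided from the weights. Let $(g_i)$ be i.i.d.\ standard normal variables, and put $w_i=\sup_nW_{ni}/a_n$.

\begin{thm}\label{thm:char}
Let $\psi(u)=u^p$ with $p>2$, and let Assumption 2 hold. Then $(a_n)$ is admissible if and only if
\begin{enumerate}
\item[(G)] $\sum_iW_{ni}g_i=O(a_n)$ almost surely, and
\item[(E)] $\sup_{u>0}u^p\,\#\{i:w_i>u\}<\infty$.
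\end{enumerate}
Both conditions are also necessary when $p=2$.
\end{thm}

\begin{rmk}
By the majorizing measure theorem \cite{tal}, (G) says that Talagrand's functional $\gamma_2$ of the set $\{W_n/a_n\}\subset\ell^2$ is finite. Both conditions are thus deterministic. Counting conditions like (E) go back to \cite{jop}; see also \cite{ulb}. We do not prove sufficiency of (G) and (E) for $p=2$.
\end{rmk}

\begin{cor}\label{cor:log}
Under Assumption 2, the following sequences are admissible:
\begin{enumerate}
\item[(i)] $a_n=c_{n2}\sqrt{\log(en)}+v_{n1}n^{1/p}$, if $\psi(u)=u^p$ with $p>2$;
\item[(ii)] $a_n=c_{n2}\sqrt{\log(en)}+v_{n1}\log(en)$, if $\psi=\psi_q$ with $q\ge1$.
\end{enumerate}
\end{cor}
\textit{Proof.} In (i), the Gaussian tail bound and the Borel-Cantelli lemma give (G), while $w_i\le i^{-1/p}$ gives (E). In (ii), Bernstein's inequality for subexponential variables and the Borel-Cantelli lemma give (I). $\Box$

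For Example 1 with exponential tails and $k\ge\log n$, this is $\sqrt{\log n/k}$, with no decay rate required beyond Assumption 3. The logarithm can be reduced further when successive estimates use largely the same observations.

\begin{thm}\label{thm:rate}
Let Assumptions 2 and 3 hold with $\psi(u)=u^p$, $p\ge2$. Let $U_n\subset\{1,\ldots,n\}$ be increasing sets, determined by the predictors, such that $W_{ni}=0$ for $i\notin U_n$. Put
\[N_n=|U_n|,\qquad \ell_n=1+\log(v_{n1}N_n)+\log\log(eN_n).\]
Then, almost surely,
\begin{equation}\label{eq:rate}
\|S_n\|=O\big(\sqrt{v_{n1}\ell_n}+v_{n1}N_n^{1/p}\big).
\end{equation}
This remains true if the weights also depend on the responses, provided they satisfy Assumption 2 and vanish outside $U_n$.
\end{thm}

\begin{rmk}
In Example 1, the rate is $\sqrt{\log\log k/k}$ whenever $N_n=O(k)$, even for $p=2$. By comparison, Corollary 1 of \cite{lian} gives $(\log n)/\sqrt k$ for independent noise, and its hypothesis forces $p>4$. The choice $U_n=\{1,\ldots,n\}$ is always allowed and covers a cross-validated $k$.
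\end{rmk}

\begin{rmk}
Neither term in (\ref{eq:rate}) can be improved in general. Take $d(X_i,x)=1/i$ and $k=\lceil n^\lambda\rceil$, $0<\lambda<1$, in Example 1. The estimate is then a moving average, as in the classical theory of increments \cite{cr}. The rate is $a_n=\sqrt{\log(en)/k}+n^{1/p}/k$, and no $a_n'=o(a_n)$ is admissible. If $\lambda\ge2/p$, there are $cn^{1-\lambda}$ disjoint windows between $n$ and $2n$. For Gaussian noise, the largest of their averages exceeds $ca_n$ with probability tending to one. If $\lambda<2/p$, then $i^{1/p}W_{ii}/a_i'\to\infty$, contrary to (E).
\end{rmk}

The same predictors show that (\ref{eq:dep}) is the exact threshold for a result valid for all designs.

\begin{thm}\label{thm:sharp}
Let $p\ge2$, and let $(\theta_m)$ be positive and nonincreasing with $\sum_mm^{-1/p}\theta_m=\infty$. In Example 1 take $d(X_i,x)=1/i$ and $k=\lceil n^{3/(2p)}\rceil$. Then $a_n=n^{1/p}/k$ is admissible for $\psi(u)=u^p$. However, there is a centered real noise of the form in Definition 1 with
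\[\|\epsilon_0\|_p<\infty,\qquad\|\epsilon_0-\epsilon_0^{(m)}\|_p\le\theta_m\quad(m\ge1),\]
for which $\limsup_n|S_n|/a_n=\infty$ almost surely.
\end{thm}

\subsection{On the size of $N_n$ with random covariates}
Now let the $X_i$ be identically distributed, with arbitrary dependence among them, and let the noise sequence be independent of $(X_i)$. Write $\varphi(h)=P(d(X_1,x)\le h)$. This setting does not include autoregression, where Assumption 3 fails after conditioning on the predictors.

\begin{prop}\label{prop:lil}
Let Assumptions 1--3 hold with $\psi(u)=u^p$. Let $h_n$ be nonincreasing and $\kappa_n\ge1$ nondecreasing, both deterministic, with $n\varphi(h_n)=O(\kappa_n)$. Suppose that, almost surely, $v_{n1}=O(1/\kappa_n)$ and for large $n$ the weights vanish when $d(X_i,x)>h_n$. Suppose also that for some $\delta>0$ one of the following holds:
\begin{enumerate}
\item[(a)] $p>2$ and $\kappa_n^{p/2-1}\ge(\log n)^{1+\delta}$ for large $n$;
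\item[(b)] $p\ge2$, $\kappa_n/n^\delta$ is nondecreasing, and $\#\{i\le2n:d(X_i,x)\le h_n\}=O(\kappa_n)$ almost surely.
\end{enumerate}
Then $\|\hat r(x)-r(x)\|=O\big(h_n^\alpha+\sqrt{\log\log n/\kappa_n}\big)$ almost surely.
\end{prop}
\textit{Proof.} Take $U_n=\{i\le n:d(X_i,x)\le h_i\}$, which contains the support of $W_n$ for large $n$. The series
\[\sum_{i\ge2}\frac{I\{d(X_i,x)\le h_i\}}{\kappa_i(\log i)^{1+\delta}}\]
has finite expectation. Kronecker's lemma gives $N_n=O(\kappa_n(\log n)^{1+\delta})$, so $\ell_n=O(\log\log n)$. Under (a) it also gives $N_n^{1/p}=O(\sqrt{\kappa_n})$. Under (b),
\[N_n\le\sum_{2^j\le n}\#\{i\le2^{j+1}:d(X_i,x)\le h_{2^j}\}=O(\kappa_n).\]
In both cases Theorem \ref{thm:rate} gives the stated variance term. The bias is at most $Mh_n^\alpha$. $\Box$

\textbf{Nearest neighbor estimate.} With $k$ of order $\kappa_n$ in Example 1, the hypothesis on the weights only asks that $H\le h_n$ eventually. Bounds on $H$ under dependence are given in \cite[Proposition 2]{lian} and \cite{ghl}.

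\textbf{Nadaraya-Watson estimate.} With bandwidth $h_n$ and $cI_{[0,1]}\le K\le CI_{[0,1]}$, it asks that the ball of radius $h_n$ eventually contain at least $c\kappa_n$ predictors; see \cite[Propositions 3 and 4]{lian}. The resulting rate has the order known from the law of the iterated logarithm for independent scalar data \cite{hardle}.

\section{Proofs}
By Assumption 1, $\|\hat r(x)-r(x)\|\le MH^\alpha+2Bb_n+\|S_n\|$, so only $S_n$ has to be studied. Let $(\sigma_i)$ be independent random signs, independent of everything else. We use symmetrization, the contraction principle, the integrability of bounded Gaussian processes, and the inequalities of Bernstein, Rosenthal and Sudakov-Fernique in their standard forms \cite{lt}. We also use the following results.

\begin{enumerate}
\item[(F1)] (L\'evy; \cite[Proposition 2.3]{lt}.) Let $S=\sum_iV_i$ be a finite or almost surely convergent sum of independent symmetric vectors in a separable Banach space. Both $P(\sup_j\|\sum_{i\le j}V_i\|>u)$ and $P(\sup_i\|V_i\|>u)$ are at most $2P(\|S\|>u)$.
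\item[(F2)] (Hoffmann-J{\o}rgensen; \cite[Propositions 6.7, 6.8]{lt}.) For a finite sum of this kind,
\[P(\|S\|>2u+y)\le4P(\|S\|>u)^2+P(\max_i\|V_i\|>y).\]
Moreover, $E\|S\|\le6u+6E\max_i\|V_i\|$ whenever $P(\|S\|>u)\le1/24$.
\item[(F3)] (Fuk-Nagaev; \cite{nagaev}.) For independent centered real $V_i$ and $q\ge2$,
\[P\Big(\Big|\sum_iV_i\Big|>u\Big)\le2\exp\Big(-\frac{c_qu^2}{\sum_iEV_i^2}\Big)+C_qu^{-q}\sum_iE|V_i|^q.\]
\item[(F4)] (\cite[Theorem 1.1]{bl}.) Let $T\subset\mathbb R^n$ be finite and $\beta=E\max_T\sum_it_i\sigma_i$. Each $t\in T$ can be written as $t'+t''$ so that $\max_T\|t'\|_1\le C\beta$ and $E\max_T\sum_it_i''g_i\le C\beta$.
\item[(F5)] (\cite[Chapter 2]{tal}.) If $T\subset\mathbb R^n$ is finite and $P(|V_s-V_t|>u)\le2\exp(-u^2/(2\|s-t\|_2^2))$ for all $s,t\in T$ and $u>0$, then $E\max_{s,t}|V_s-V_t|\le CE\max_T\sum_it_ig_i$.
\item[(F6)] (\cite[Theorem 3.5]{pin}.) For $z_1,\ldots,z_n\in\mathcal H$, we have $P(\|\sum_i\sigma_iz_i\|>u)\le2\exp(-u^2/(2\sum_i\|z_i\|^2))$.
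\end{enumerate}

\textit{Proof of Theorem \ref{thm:main}.} Condition (I) is necessary, since $\xi_i$ times a fixed unit vector satisfies Assumption 3. For the converse, let $T$ be any countable set of finitely supported real sequences. For a real or $\mathcal H$-valued sequence $z$, write
\[\|z\|_T=\sup_{t\in T}\Big\|\sum_{i\ge1}t_iz_i\Big\|.\]
Suppose that $\|\xi\|_T<\infty$ almost surely for every $\xi$ as in (I). We prove that
\begin{equation}\label{eq:T}
E\|\epsilon\|_T\le C_0\Gamma_\psi(\epsilon),
\end{equation}
with $C_0$ depending only on $T$ and $\psi$. The theorem is the case $T=\{W_n/a_n\}$. Inequalities for $\|\cdot\|_T$ are applied first to finite subsets of $T$ and then extended by monotone convergence.

Lemma \ref{lem:vec} below shows that for fixed $z_i\in\mathcal H$,
\begin{equation}\label{eq:vec}
E\|(\sigma_iz_i)\|_T\le CE\big\|(\sigma_i\|z_i\|)\big\|_T.
\end{equation}
Call a sequence \textit{$m$-separated} if every subfamily whose indices are pairwise at least $m$ apart is independent. Lemma \ref{lem:thin} shows that a centered, identically distributed, $m$-separated sequence $(D_i)$ satisfies
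\begin{equation}\label{eq:thin}
E\|D\|_T\le em\,E\|(\eta_iD_i')\|_T.
\end{equation}
Here the $D_i'$ are independent copies of $D_1$, and the $\eta_i$ are i.i.d.\ Bernoulli$(1/m)$ and independent of them. We now proceed in three steps.

\textit{Step 1: Let $w_i=\sup_T|t_i|$ and $\nu(u)=\#\{i:w_iu>1\}$. Then $w^*=\sup_iw_i<\infty$, and for some $A$ we have $\nu(u)\le\psi(Au)$ for all $u>0$.}

By (F1), $P(\sup_iw_i|\xi_i|>\lambda)\le2P(\|\xi\|_T>\lambda)$, which is less than one for large $\lambda$. Taking $\xi_i=\sigma_i$ gives $w^*<\infty$, and we may assume $w^*>0$. By independence, every $\xi$ as in (I) has a $\lambda$ for which
\begin{equation}\label{eq:nu}
E\nu(|\xi_1|/\lambda)=\sum_iP(w_i|\xi_i|>\lambda)<\infty.
\end{equation}
If no $A$ exists, there are $u_j$, $j\ge1$, with $\nu(u_j)>\psi(4^ju_j)\ge2^j\psi(2^ju_j)$. Necessarily $u_j>1/w^*$. Put $c=\psi(1/w^*)$. Give $|\xi_1|$ mass $c2^{-j}/\psi(2^ju_j)$ at $2^ju_j$ for each $j$, and put the remaining mass at zero. Then $E\psi(|\xi_1|)\le c$. But $E\nu(|\xi_1|/\lambda)\ge\sum_{2^j\ge\lambda}c=\infty$ for every $\lambda$, contradicting (\ref{eq:nu}).

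\textit{Step 2: There is a constant $C_1$ such that $E\|\xi\|_T\le C_1\|\xi_1\|_\psi$ for every $\xi$ as in (I).}

Enlarge $A$ so that $A\ge u_0w^*$. If $\lambda\ge1$ and $\nu(u/\lambda)>0$, then $Au/\lambda\ge u_0$. Hence in all cases $\nu(u/\lambda)\le\lambda^{-2}\psi(Au)$ for $\lambda\ge1$. When $\|\xi_1\|_\psi\le1/A$, this gives $P(\sup_iw_i|\xi_i|>\lambda)\le\lambda^{-2}$. So $E\sup_iw_i|\xi_i|<\infty$, and (F2) gives $E\|\xi\|_T<\infty$. By scaling, this holds for every $\xi$ as in (I).

Let $(V_i)$ be i.i.d.\ uniform on $[0,1]$. For $f\ge0$ in $L^\psi[0,1]$, put $\Lambda(f)=E\|(\sigma_if(V_i))\|_T$. This functional is finite and homogeneous, and it is monotone in $f$ by the contraction principle. If $C_1$ did not exist, we could find $f_j\ge0$ with $\|f_j\|_\psi\le2^{-j}$ and $\Lambda(f_j)\ge j$. Then $f=\sum_jf_j$ would belong to $L^\psi$ and have $\Lambda(f)=\infty$, a contradiction.

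\textit{Step 3: Proof of (\ref{eq:T}).}

Let $D$ be as in (\ref{eq:thin}). Apply (\ref{eq:thin}), symmetrization, (\ref{eq:vec}) conditionally, Step 2 and Lemma \ref{lem:psi}(ii), in this order. We obtain
\begin{equation}\label{eq:D}
E\|D\|_T\le Cm\,E\big\|(\sigma_i\eta_i\|D_i'\|)\big\|_T\le CC_1m\|D_1\|_{\psi/m}.
\end{equation}
Put $\epsilon_{i,m}=E(\epsilon_i|Z_i,\ldots,Z_{i-m+1})$, $D_{i,0}=\epsilon_{i,1}$, and $D_{i,j}=\epsilon_{i,2^j}-\epsilon_{i,2^{j-1}}$ for $j\ge1$. Each sequence $D_{\cdot,j}$ is centered, identically distributed and $2^j$-separated. Martingale convergence gives $\epsilon_i=\sum_jD_{i,j}$ almost surely. Since each $t$ has finite support, $\|\epsilon\|_T\le\sum_j\|D_{\cdot,j}\|_T$.

For $m'\ge m$ we have
\[\epsilon_{0,m'}-\epsilon_{0,m}=E(\epsilon_0-\epsilon_0^{(m)}|Z_0,\ldots,Z_{1-m'}).\]
Using this with $m'=2^j$ and $m'=2^{j-1}$, Lemma \ref{lem:psi} gives
\[\|D_{0,j}\|_{\psi/2^j}\le2\|\epsilon_0-\epsilon_0^{(m)}\|_{\psi/m}\qquad(m\le2^{j-1}).\]
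Average over the integers $m\in(2^{j-2},2^{j-1}]$, of which there are at least $2^{j-2}$, and sum over $j$. Together with $\|D_{0,0}\|_\psi\le\|\epsilon_0\|_\psi$, this yields $\sum_{j\ge0}2^j\|D_{0,j}\|_{\psi/2^j}\le8\Gamma_\psi(\epsilon)$. Now (\ref{eq:T}) follows from (\ref{eq:D}). $\Box$

\begin{lem}\label{lem:vec}
Inequality (\ref{eq:vec}) holds with a universal constant.
\end{lem}
\textit{Proof.} We may assume that $T$ is finite and contains $0$. After absorbing $\|z_i\|$ into $t_i$, we may also assume $\|z_i\|=1$. Decompose $t=t'+t''$ by (F4), noting that $\beta\le E\|\sigma\|_T$. The part $t'$ contributes at most $\|t'\|_1\le C\beta$. Put $V_{t''}=\|\sum_it_i''\sigma_iz_i\|$. By the triangle inequality and (F6), this process satisfies the hypothesis of (F5), so its expected oscillation is at most $C\beta$. For $t=0$ we have $t''=-t'$, and hence $V_{t''}\le C\beta$. Thus $E\max_TV_{t''}\le C\beta$. $\Box$

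\begin{lem}\label{lem:thin}
Inequality (\ref{eq:thin}) holds for every integrable, centered, identically distributed, $m$-separated sequence.
\end{lem}
\textit{Proof.} Take $(\eta_i)_{i\in\mathbb Z}$ independent of $D$ and $D'$, and put $\chi_i=\eta_i\prod_{j=1}^{m-1}(1-\eta_{i-j})$. All the $\chi_i$ have the same mean
\[m^{-1}(1-1/m)^{m-1}\ge1/(em).\]
Jensen's inequality with respect to $\eta$ gives $E\|D\|_T\le em\,E\|(\chi_iD_i)\|_T$. The indices with $\chi_i=1$ are at least $m$ apart. So, given $\eta$, the sequences $(\chi_iD_i)$ and $(\chi_iD_i')$ have the same law. Finally, given $\eta$ and the $D_i'$ with $\chi_i=1$, the conditional mean of $(\eta_iD_i')$ is $(\chi_iD_i')$. A second use of Jensen's inequality completes the proof. $\Box$

\medskip
In the next two proofs, a \textit{quadrant} is a set of the form $\{i\le n:i\preceq j\}$, or the empty set. By Assumption 2, the sets $\{i:W_{ni}>u\}$ and $\{i:W_{ni}\ge u\}$ are quadrants for $u>0$. The quadrants cut out at most $(|I|+1)^2$ subsets of a finite set $I$.

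\medskip
\textit{Proof of Theorem \ref{thm:char}.} For $p\ge2$, (G) is a special case of (I), and (E) follows from Step 1 above. Conversely, let $p>2$, assume (G) and (E), and put $T=\{W_n/a_n\}\cup\{0\}$. By (G), $E\|g\|_T<\infty$, so $T$ is bounded in $\ell^2$. After multiplying $a_n$ by a constant, we may assume
\[\|t\|_2\le1\quad(t\in T),\qquad\#\{i:w_i>u\}\le u^{-p}\quad(u>0).\]
The $j$th largest $w_i$ is then at most $j^{-1/p}$. We ignore indices with $w_i=0$. If $\rho_n(i)$ is the rank of $i$ among $1,\ldots,n$ under $\prec$, Assumption 2 gives $W_{ni}/a_n\le\rho_n(i)^{-1/2}$.

We verify (I) for $E|\xi_1|^p\le1$. Note that
\begin{equation}\label{eq:count}
\sum_iP(w_i|\xi_i|>u)\le u^{-p}.
\end{equation}
Put $\delta=(p-2)/4$, $\kappa=\delta/(2p)$ and $\zeta_i=\xi_iI\{w_i|\xi_i|\le w_i^\kappa\}$.

\textit{Step 1: $\|\xi-\zeta\|_T<\infty$ almost surely.}

By (\ref{eq:count}), only finitely many $i$ have $w_i|\xi_i|>1$, and their contribution is bounded. The other indices with $\xi_i\ne\zeta_i$ lie in the sets
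\[B_s=\{i:w_i|\xi_i|>w_i^\kappa,\ 2^{-s-1}<w_i|\xi_i|\le2^{-s}\},\qquad s\ge0,\]
and $E|B_s|\le2^{(s+1)p}$. Given $n$, let $j$ be the largest element of $B_s\cap[1,n]$, if there is one. It contributes at most $2^{-s}$, and $\rho_n(i)\ge\rho_j(i)$ for $i<j$. Therefore
\begin{equation}\label{eq:heavy}
\sup_{t\in T}\sum_{i\in B_s}t_i|\xi_i|\le2^{-s}+\sum_jI\{j\in B_s\}\sum_{i<j}\rho_j(i)^{-1/2}|\xi_i|I\{i\in B_s\}.
\end{equation}
The event $i\in B_s$ is impossible unless $w_i^\delta<2^{-2ps}$. On this event $|\xi_i|\le|\xi_i|^p(2^{s+1}w_i)^{p-1}$. Thus
\[E|\xi_i|I\{i\in B_s\}\le2^{(s+1)(p-1)-2ps}w_i^{p-1-\delta}.\]
By the rearrangement inequality and $1+\delta<p/2$, uniformly in $j$,
\[\sum_{i<j}\rho_j(i)^{-1/2}w_i^{p-1-\delta}\le\sum_{i\ge1}i^{-3/2+(1+\delta)/p}<\infty.\]
By independence, the right side of (\ref{eq:heavy}) has expectation at most $C2^{-s}$. Summing over $s$ proves the claim.

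\textit{Step 2: Rounding the weights.}

For $l\ge1$ let $I_l=\{i:2^{-l}<w_i\le2^{1-l}\}$. Then $|I_l|\le2^{pl}$, and on $I_l$ we have $|\zeta_i|\le2^{(1-\kappa)l}$ and $E\zeta_i^2\le1$. For this $l$, define
\[u_j=2^{1-l}(1+l^{-6})^{-j},\qquad0\le j\le J,\]
where $J\le Cl^7$ is the first index with $u_J\le2^{-pl}$, and put $u_{J+1}=0$. For $t\in T$ and $i\in I_l$, let $\bar t_i$ be $t_i$ rounded down to this grid. Let $P_l$ be the set of restrictions $\bar t|_{I_l}$. Each of these is determined by the $J+1$ sets $\{i\in I_l:t_i\ge u_j\}$, $j\le J$, which are cut out by quadrants. Hence $\log|P_l|\le Cl^8$.

We claim that
\begin{equation}\label{eq:round}
E\sup_T\Big|\sum_i(t_i-\bar t_i)\zeta_i\Big|<\infty,\qquad E\sup_T\Big|\sum_i(t_i-\bar t_i)g_i\Big|<\infty.
\end{equation}
Let $R$ range over the intersections of $I_l$ with a difference of two quadrants. There are at most $(2^{pl}+1)^4$ such sets. Bernstein's inequality and a union bound show that
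\[M_l=\max_R\frac{|\sum_{i\in R}\zeta_i|}{\sqrt{l|R|}+l2^{(1-\kappa)l}}\]
satisfies $EM_l\le C$. For $i\in I_l$,
\[t_i-\bar t_i=\sum_{j=1}^{J+1}\int_{u_j}^{u_{j-1}}I\{u<t_i<u_{j-1}\}\,du,\]
and each set $\{i\in I_l:u<t_i<u_{j-1}\}$ is one of the sets $R$. Let $n_j=\#\{i\in I_l:u_j\le t_i<u_{j-1}\}$. For $j\le J$ we have $u_{j-1}-u_j=l^{-6}u_j$. Also $\sum_{j\le J}n_ju_j^2\le1$, so $\sum_{j\le J}u_j\sqrt{n_j}\le\sqrt J$. It follows that
\[\Big|\sum_{i\in I_l}(t_i-\bar t_i)\zeta_i\Big|\le M_l\Big(l^{-6}\sqrt{lJ}+2^{-pl}\sqrt{l2^{pl}}+2l2^{-\kappa l}\Big)\le CM_ll^{-2}.\]
Summation over $l$ gives the first part of (\ref{eq:round}). The second is identical, with the Gaussian tail bound in place of Bernstein's inequality. In particular $E\sup_T|\sum_i\bar t_ig_i|<\infty$.

\textit{Step 3: $E\sup_T|\sum_i\bar t_i\zeta_i|<\infty$.}

Put $\lambda_l=4^{1-\kappa l}$ and
\[\Delta_l^2=\max_{y,y'\in P_l}\Big(\sum_{i\in I_l}(y_i-y_i')^2\zeta_i^2-2\|y-y'\|_2^2\Big)\ge0.\]
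Each summand $(y_i-y_i')^2\zeta_i^2$ lies in $[0,\lambda_l]$ and has mean at most $(y_i-y_i')^2$. Since $e^u\le1+2u$ on $[0,1]$, independence gives $E\exp(\Delta_l^2/\lambda_l)\le|P_l|^2$. Hence $E\Delta_l^2\le2\lambda_l\log|P_l|$.

Condition on $\zeta$, take $g$ independent of $\zeta$, and consider the Gaussian processes
\[V_t=\sum_i\bar t_i|\zeta_i|g_i,\qquad V_t'=\sqrt2\sum_i\bar t_ig_i+\sum_l\Delta_l\big(G_{l,\bar t|_{I_l}}-G_{l,0}\big),\]
where the $G_{l,y}$, $y\in P_l$, are further independent standard normal variables. For each $t$ these sums are finite. By the definition of $\Delta_l$, the increments of $V$ have variances no larger than those of $V'$. The Sudakov-Fernique inequality, followed by integration over $\zeta$, gives
\[E\sup_TV_t\le\sqrt2E\sup_T\sum_i\bar t_ig_i+\sum_lE\Delta_l\sqrt{2\log|P_l|}\le C+C\sum_l2^{-\kappa l}l^8<\infty.\]
Since $0\in T$, we have $E\sup_T|V_t|\le2E\sup_TV_t$. Since the $\zeta_i$ are independent and symmetric, Jensen's inequality gives $E\sup_T|\sum_i\bar t_i\zeta_i|\le\sqrt{\pi/2}\,E\sup_T|V_t|$. This proves the claim.

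The three steps give $\|\xi\|_T<\infty$ almost surely, and Theorem \ref{thm:main} applies. $\Box$

\medskip
\textit{Proof of Theorem \ref{thm:rate}.} Put $A_n=eN_n\log(eN_n)$ and $f_n(u)=\sqrt{u\log(A_n/u)}$. We show that there is an almost surely finite $L$ such that
\begin{equation}\label{eq:quad}
\Big\|\sum_{i\in Q}\epsilon_i\Big\|\le L\big(f_n(|Q|)+N_n^{1/p}\big)
\end{equation}
for all $n$ and all nonempty quadrants $Q\subset U_n$.

This implies the theorem, however the weights were chosen. Indeed, with $Q_u=\{i:W_{ni}>u\}$,
\[S_n=\int_0^{v_{n1}}\sum_{i\in Q_u}\epsilon_i\,du,\qquad\int_0^{v_{n1}}|Q_u|\,du=1.\]
As $f_n$ is concave on $(0,A_n]$, Jensen's inequality gives
\[\|S_n\|\le Lv_{n1}\big(f_n(1/v_{n1})+N_n^{1/p}\big)=L\big(\sqrt{v_{n1}\ell_n}+v_{n1}N_n^{1/p}\big).\]

Apply (\ref{eq:T}) to the set of vectors $I_Q/(f_n(|Q|)+N_n^{1/p})$. It is then enough to prove (\ref{eq:quad}) for i.i.d.\ symmetric real $\xi_i$ with $E|\xi_1|^p\le1$. The case of bounded $N_n$ is trivial. Otherwise, list the elements of $\bigcup_nU_n$ in order of entry, and let $O_l$, $l\ge1$, consist of the first $2^l$ of them. Put
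\[y_l=2^{l/p},\qquad\xi_{il}=\xi_iI\{|\xi_i|\le y_l\},\qquad\mu_l=y_l^{-p-1}E|\xi_{1l}|^{p+1}.\]
The $j$th listed variable is $o(j^{1/p})$ almost surely. So for large $l$ we have $\xi_{il}=\xi_i$ throughout $O_l$. Moreover,
\[\sum_l2^l\mu_l=E\Big[|\xi_1|^{p+1}\sum_ly_l^{-1}I\{y_l\ge|\xi_1|\}\Big]\le C.\]

Fix $0\le s\le l$. Cut $O_l$, in the natural order of the integers, into $2^{l-s}$ consecutive pieces of size $2^s$. Enlarge each piece by the $2^s$ elements of the earlier pieces that come first under $\prec$, if there are earlier pieces. This gives $2^{l-s}$ sets $F$ of size at most $2^{s+1}$. Every nonempty quadrant $Q\subset O_l$ with $|Q|\le2^s$ lies in one of them. To see this, take the piece containing the largest integer in $Q$. The part of $Q$ in the earlier pieces is an initial segment of their union under $\prec$, and it has at most $2^s$ elements.

Set $x_{ls}=C_2\sqrt{2^s(l-s+\log(l+1))}+y_l$. For a large constant $C_2$, (F3) with $q=p+1$ gives
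\[P\Big(\Big|\sum_{i\in F}\xi_{il}\Big|>x_{ls}\Big)\le\pi_{ls}:=\frac{2e^{-(l-s)}}{l+1}+C2^s\mu_l.\]
Apply (F1) in the natural order to the vectors $\xi_{il}(I\{i\preceq j\})_{j\in F}$ in $\ell^\infty(F)$, and then to the scalars $\xi_{il}$ in the order $\prec$. Together with (F2), this yields
\[P\Big(\max_Q\Big|\sum_{i\in Q\cap F}\xi_{il}\Big|>3x_{ls}\Big)\le4P\Big(\Big|\sum_{i\in F}\xi_{il}\Big|>3x_{ls}\Big)\le16\pi_{ls}^2.\]
The sum of these bounds over $F$ and $s$ is
\[16\sum_{s=0}^l2^{l-s}\pi_{ls}^2\le C\big(l^{-2}+(2^l\mu_l)^2\big),\]
which is summable in $l$. Hence, almost surely for large $l$, we have $|\sum_{i\in Q}\xi_i|\le3x_{ls}$ for all $s\le l$ and all quadrants $Q\subset O_l$ with $|Q|\le2^s$.

Choose $l=\lceil\log_2N_n\rceil$ and $s=\lceil\log_2|Q|\rceil$. Then $U_n\subset O_l$ and $x_{ls}\le C(f_n(|Q|)+N_n^{1/p})$. This proves (\ref{eq:quad}) for large $n$, and the finitely many remaining cases are absorbed in $L$. $\Box$

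\medskip
\textit{Proof of Theorem \ref{thm:sharp}.} Write $k_n$ for $k$. Admissibility follows from Theorem \ref{thm:rate} with $N_n=n$, because $k_n\log n=o(n^{2/p})$.

We may assume $\theta_m\to0$, since otherwise we can replace $\theta_m$ by $m^{1/p-1}\inf_j\theta_j$. Put
\[\delta_l=\theta_{2^l}-\theta_{2^{l+1}}\quad(l\ge0),\qquad\Omega(u)=\sum_{2^l<u}2^{l(1-1/p)}\delta_l.\]
Then $\Omega(u)\to\infty$, because
\[\sum_mm^{-1/p}\theta_m\le\sum_l2^{l(1-1/p)}\sum_{s\ge l}\delta_s\le C\sum_s2^{s(1-1/p)}\delta_s.\]
Choose increasing $z_j\ge1$ with $\Omega(z_j)\ge2^j$, $j\ge1$. Let the $Z_i$ be i.i.d.\ and symmetric, with $P(|Z_0|=z_j)=2^{-j}z_j^{-p}$ and the remaining mass at zero. Then
\begin{equation}\label{eq:Z}
E|Z_0|^p=1,\qquad E\big(|Z_0|\Omega(|Z_0|)\big)^p=\infty.
\end{equation}
Define
\[\epsilon_i=c_0\sum_{l\ge0}\delta_l2^{-l/p}\sum_{s=0}^{2^l-1}Z_{i-s}I\{|Z_{i-s}|>2^l\}.\]
By the Borel-Cantelli lemma, almost surely only finitely many terms are nonzero. By Rosenthal's inequality, the inner sum has $L^p$ norm at most $C(2^{l/p}+2^{l(3-p)/2})\le C2^{l/p}$. Thus $\epsilon_0$ is centered and belongs to $L^p$. The terms with $2^l\le m$ are the same in $\epsilon_0$ and $\epsilon_0^{(m)}$. So, for $c_0$ small enough,
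\[\|\epsilon_0-\epsilon_0^{(m)}\|_p\le Cc_0\sum_{2^l>m}\delta_l\le\theta_m.\]

Grouping terms by innovation, we can write
\[k_nS_n=\sum_{i=n-k_n+1}^n\epsilon_i=\sum_{j\le n}F_{nj}(Z_j),\]
with odd functions $F_{nj}$. Every large $j$ equals $n-k_n+1$ for some $n\in[j,2j]$. For this $n$ we have $k_n\ge j^{1/p}$, and therefore
\[F_{nj}(z)=c_0z\Omega(|z|)\qquad\text{whenever }|z|\le j^{1/p}.\]
By (\ref{eq:Z}), for every $\lambda>0$,
\[\sum_{j\ge1}P\Big(|Z_j|^p\le j<\big(|Z_j|\Omega(|Z_j|)/\lambda\big)^p\Big)=\infty.\]
The second Borel-Cantelli lemma gives $\sup_{n,j}n^{-1/p}|F_{nj}(Z_j)|=\infty$ almost surely. Apply (F1) to the independent symmetric vectors $(n^{-1/p}F_{nj}(Z_j))_{n\le N}$, indexed by $j$, and let $N\to\infty$. This shows that $\sup_n|S_n|/a_n=\infty$ with probability at least $1/2$.

Each $Z_j$ enters only finitely many $\epsilon_i$. Changing finitely many $Z_j$ therefore changes $k_nS_n$ by an amount bounded in $n$. By Kolmogorov's zero-one law, the probability is one. $\Box$

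\end{document}
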